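\documentclass[twocolumn,aps,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Mu}{{\rm Mult}}
\newcommand{\Po}{{\rm Poi}}

\begin{document}

\title{Self-organized criticality in a forecasting game with costly observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A forecaster can buy information, compare the forecasts of several peers, or just repeat what one peer says. We let $N$ agents choose from an arbitrary finite menu of monotone rules of this kind, with finitely many possible forecasts and with peers drawn uniformly at random. We assume that copying one peer exactly is strictly the cheapest option, and that a private signal improves on a blind guess by more than its extra cost. We prove that, for all such menus and prices, the observation network tunes itself to its critical point. Symmetric Nash equilibria with at least $\log^2N$ expected copiers exist, and in each of them the mean sample size is $1+O(N^{-1/2})$. Replicator dynamics reaches this window in time $O(\log N)$ from any population with that many copiers. In these equilibria, herd sizes follow a power law with exponent $3/2$ up to the scale of the whole population, and the histogram of forecasts remains random and away from unanimity as $N\to\infty$. We bound its limiting density by an explicit formula, which is exact when agents only copy or follow their own signal.
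\end{abstract}
\maketitle

Most of what people believe is second hand. Finding things out is expensive, comparing several opinions takes time, and repeating a single opinion is almost free. A belief can therefore travel along a long chain of people, none of whom knows whether somebody at the end of it has looked at the evidence. The chain may even close on itself.

Statistical physics describes such imitation in terms of clusters. In the model of Cont and Bouchaud \cite{cont}, linked traders act together, and fluctuations are large if the mean number of links per trader is close to its critical value, one. That value is put in by hand, and Ref.~\cite{cont} asks for a mechanism that keeps the network there. Proposals include sweeping the connectivity through the threshold \cite{stauffer} and merging and breaking clusters at prescribed rates \cite{eguiluz}. Whether individual optimization is enough to make an economic system critical is a recurring question, reviewed in Ref.~\cite{soc}.

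Economic theory points to a difficulty. If imitators obtain the same accuracy as their sources at a lower price, nobody wants to be a source \cite{grossman,rogers}. Curty and Marsili \cite{cm} studied this tension in a game where each agent either reads a signal or follows the majority of $K$ random peers. They argued that the equilibrium lies deep in a region of phase coexistence, where the population is almost unanimous and may be wrong. De Courson {\em et al.} \cite{courson} objected that real groups are not unanimous, and recovered diversity in simulations by adding tastes for prestige and originality. In both works $K$ is imposed. Yet Ref.~\cite{cm} notes that a larger sample is useless in a unanimous population. This suggests that agents would shrink their samples if observation had any cost.

In this letter the agents also decide how many peers to watch and how to use them. We allow any finite menu of monotone rules, provided copying one peer is the cheapest and information is worth its extra cost. We prove that every symmetric equilibrium with at least $\log^2N$ expected copiers is critical, that such equilibria exist, and that evolutionary dynamics leads to the critical window. No parameter is tuned. The two phases of Ref.~\cite{cm} are replaced by herds of all sizes and a continuum of macroscopic outcomes. The main step is to show that copiers are as accurate as the other agents everywhere above the critical window, whichever fixed point the exchange of forecasts selects. We obtain this from an exact weighted count of fixed points.

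Take $N$ agents and an event $E$, drawn from a prior on a finite set. Agent $i$ issues a forecast $f_i\in\{1,\dots,n\}$, where $n\ge2$, and scores $u(f_i,E)\in[0,1]$. She first picks a strategy $s$ from a finite menu and pays $c_s$. She then receives a signal $\theta_i$, whose law depends on $s$ and possibly on $E$, and a sample group $G_i$ of $K_s\ge0$ agents. The group is drawn uniformly with replacement from the whole population, herself included, and is then kept fixed. Given $E$ and the strategies, all signals and groups are independent. Her initial forecast is a function of $s$ and $\theta_i$. At the rings of her own Poisson clock of rate one she updates it by
\begin{equation}\label{rule}
f_i\to R_s\big(\theta_i;(f_j)_{j\in G_i}\big),
\end{equation}
where $R_s$ is nondecreasing in each $f_j$.

This process almost surely stops. Indeed, from any state one can perform upward moves until none is left, and then downward moves, which by monotonicity create no new upward move. So a fixed point is accessible from every state of a finite Markov chain. From now on $f_i$ denotes the final forecast, which is the one scored.

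We call a strategy {\em informed} if the law of its signal depends on $E$. The menu contains two special strategies. A {\em copier} ($s=0$) has $K_0=1$, starts from a uniform guess independent of $E$, and repeats the forecast she observes. Strategy $I$ has $K_I=0$, and we write $p$ for its expected score. Let $p_0=\max_v\av{u(v,E)}$ be the score of the best blind guess, where $\av{\cdot}$ denotes expectation. Throughout we assume
\begin{equation}\label{assume}
\begin{split}
\kappa&\equiv\min_{s\ne0}\,(c_s-c_0)>0,\\
\lambda&\equiv(p-p_0)-(c_I-c_0)>0 .
\end{split}
\end{equation}
The rest of the menu is arbitrary. It may contain the majority rules of Ref.~\cite{cm}, medians, rounded averages, and rules that weigh several signals against several peers. None of these data depends on $N$. The letter $C$ denotes positive constants that depend only on them and may change from line to line.

We first hold the composition of the population fixed. Each agent draws her strategy independently from a distribution $\eta=(\eta_s)$. Agents who are not copiers are called {\em leaders}, and $z=1-\eta_0$ is their share. We write $w\le z$ for the share of informed strategies and $\bar K=\sum_s\eta_sK_s$ for the mean sample size, which is the branching ratio of the network. The payoff $U_s(\eta)$ is the expected score, minus $c_s$, of an agent who plays $s$ while the others draw from $\eta$. The mean payoffs of all agents and of leaders are
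\[
\bar U=\sum_s\eta_sU_s,\qquad U_*=\frac1z\sum_{s\ne0}\eta_sU_s .
\]

Equation (\ref{rule}) may have many fixed points. Their average number was considered in Ref.~\cite{cm}, and for general sparse Boolean networks in Ref.~\cite{marcus}, where it has a finite limit except at marginal stability. The marginal case is the one we need, and there the plain count is too large to locate the critical window. We refine it as follows.

A {\em loop} is a cycle of copiers, each observing the next. It evolves in isolation and settles on a common value. Condition on $E$, the strategies, the groups and the signals of the leaders. The values of the loops are then independent, since they depend on disjoint sets of guesses and clocks, and they are uniform by symmetry. Call a fixed point {\em admissible} if it takes these values on all loops. The final state is always admissible.

Now condition only on $E$ and on the set of leaders, and let $r$ be their number. For a configuration of forecasts, let $j_v$ be the number of agents, and $a_v$ the number of leaders, who forecast $v$. Put
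\[
m_v=j_v/N,\qquad d_v=a_v-rm_v,\qquad\alpha=1/n .
\]
Thus $d_v$ measures how much the leaders differ from the population. Let $F(m)=(F_v(m))$ be the law of the output of rule (\ref{rule}) when $s$ is drawn from $\eta$ conditioned on $s\neq0$ and the observed forecasts are independent with law $m$. We write $\Mu(r,F;a)$ for the probability of the histogram $a$ in $r$ independent draws from $F$.

Finally, for integers $0\le a\le j$, consider $j$ points of which $a$ are absorbing, and map each of the others independently to a uniformly chosen point. Let $\gamma(j,a)$ be the average of $\alpha$ raised to the number of cycles of this map. In particular $\gamma(0,0)=1$.

\begin{lemma}\label{count}
The expected number of admissible fixed points with histograms $(j,a)$ is $\Mu(r,F(m);a)\,W(j,a)$, where
\begin{equation}\label{W}
W(j,a)=\Mu(N-r,m;j-a)\prod_v\gamma(j_v,a_v),
\end{equation}
and $W=0$ if some $a_v>j_v$.
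\end{lemma}

\begin{pf}
Fix a configuration with these histograms. The fixed point conditions of different agents are independent. Those of the leaders hold with probability $\prod_vF_v(m)^{a_v}$. A copier is satisfied when she observes an agent with her own forecast, so those of the copiers hold with probability $\prod_vm_v^{j_v-a_v}$.

Given all this, the copiers with forecast $v$ point independently and uniformly into the set of the $j_v$ agents with that forecast. Each loop lies within one such set, and it settles on the required value with probability $\alpha$. This gives the product of the $\gamma$'s. Counting configurations gives the two multinomial coefficients.
\end{pf}

The menu enters only through $\Mu(r,F(m);a)$, which sums to one over $a$. It is therefore enough to estimate $W$.

\begin{lemma}\label{bound}
(i) If $j\to\infty$ and $a/\sqrt j\to t<\infty$, then $j^{(1-\alpha)/2}\gamma(j,a)$ converges to
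\begin{equation}\label{g}
g(t)=\frac1{\Gamma(\alpha)}\int_0^\infty\!dx\;x^{\alpha-1}(t+x)\,e^{-tx-x^2/2}.
\end{equation}
(ii) If $r\le N/2$, then
\begin{equation}\label{Wbound}
W(j,a)\le C\Big(1+\frac r{\sqrt N}\Big)^{n}\omega(j)\,e^{-\max_vd_v^2/(CN)},
\end{equation}
where $\omega(j)=\sqrt N\prod_{v:j_v>0}j_v^{-1+\alpha/2}$ satisfies $\sum_j\omega(j)\le C$.
\end{lemma}

\begin{pf}
By Cayley's formula there are $k\,j^{\,j-k-1}$ forests on $j$ points with $k$ prescribed roots. Hence exactly $\ell$ points of the random map lie on cycles with probability
\begin{equation}\label{ell}
\frac{a+\ell}{j}\prod_{i=0}^{\ell-1}\Big(1-\frac{a+i}{j}\Big)\le\frac{a+\ell}{j}\,e^{-\ell(\ell-1)/(2j)},
\end{equation}
for $0\le\ell\le j-a$. On these points the map is a uniform permutation. The conditional average of $\alpha$ raised to the number of cycles is thus $\alpha(\alpha+1)\cdots(\alpha+\ell-1)/\ell!$. This is at most $C(1+\ell)^{\alpha-1}$ and is asymptotic to $\ell^{\alpha-1}/\Gamma(\alpha)$. Setting $\ell=x\sqrt j$, dominated convergence gives (i). Summing the upper bounds gives, for all $j\ge1$,
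\begin{equation}\label{gammabound}
\gamma(j,a)\le C\,j^{-(1-\alpha)/2}\big(1+a/\sqrt j\big).
\end{equation}

For (ii), let $\Po(\mu;k)=e^{-\mu}\mu^k/k!$, and put $k_v=j_v-a_v$ and $\mu_v=(N-r)m_v$. Then
\[
\Mu(N-r,m;k)=\frac{\prod_v\Po(\mu_v;k_v)}{\Po(N-r;N-r)},
\]
and the denominator is at least $1/(C\sqrt N)$. Values with $j_v=0$ contribute a factor one and have $d_v=0$. For the others, $j_v/2\le\mu_v\le j_v$, $k_v\le j_v$ and $k_v-\mu_v=-d_v$. Stirling's formula yields
\[
\Po(\mu_v;k_v)\le\frac{Ce^{-d_v^2/(2j_v)}}{\sqrt{k_v+1}}\le\frac{Ce^{-d_v^2/(4j_v)}}{\sqrt{j_v}} .
\]
The last step is immediate if $k_v\ge j_v/4$, and otherwise it follows from $|d_v|\ge j_v/4$.

Multiply by (\ref{gammabound}) and use $a_v/\sqrt{j_v}\le r/\sqrt N+|d_v|/\sqrt{j_v}$. Half of the Gaussian exponent absorbs the term $|d_v|/\sqrt{j_v}$. Since $j_v\le N$, this proves (\ref{Wbound}).

In $\sum_j\omega(j)$, the largest $j_v$ is at least $N/n$ and is determined by the others. It contributes at most $CN^{-1+\alpha/2}$, and the sum over each of the others contributes at most $CN^{\alpha/2}$. The total is at most $CN^{1/2-1+n\alpha/2}=C$.
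\end{pf}

These bounds imply that leaders cannot recover their costs when there are many more than $\sqrt N$ of them. Let $\delta_N=(\log N)^2/N$.

\begin{lemma}\label{above}
There is a constant $b_+\ge1$ such that, for all large $N$, the conditions $z\ge b_+/\sqrt N$ and $\eta_0\ge\delta_N$ imply $U_*\le U_0-\kappa/2$.
\end{lemma}

\begin{pf}
Evaluate $j$, $a$, $m$ and $d$ in the final state, and put $D=\max_v|d_v|$. Let $q_0$ and $q_*$ be the expected scores of a copier and of a leader, and write $u_v=u(v,E)$. Agents are exchangeable, so
\[
Nzq_*=\sum_v\av{a_vu_v},\quad N\eta_0q_0=\sum_v\av{(j_v-a_v)u_v}.
\]
Consequently
\[
Nz\eta_0(q_*-q_0)=\sum_v\av{[d_v+(r-zN)m_v]\,u_v}.
\]
As $r$ is binomial with variance $Nz\eta_0$,
\begin{equation}\label{gap}
|q_*-q_0|\le\frac{n\av D+\sqrt{N\eta_0}}{Nz\eta_0}.
\end{equation}
The final state is admissible, so Lemma~\ref{count} gives
\begin{equation}\label{union}
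P\{D>t\mid r\}\le\sum_j\ \max_{a:\,\max_v|d_v|>t}W(j,a).
\end{equation}

Suppose first that $z\le1/4$, and let $\rho=z\sqrt N$. For $r\le N/2$, Lemma~\ref{bound} bounds (\ref{union}) by $C(1+r/\sqrt N)^ne^{-t^2/(CN)}$. The conditional mean of $D$ is then at most $C[N\log(2+r/\sqrt N)]^{1/2}$. Moreover $P\{r>N/2\}\le e^{-N/8}$ and $D\le N$. Jensen's inequality and (\ref{gap}) give
\[
|q_*-q_0|\le C\,\frac{\sqrt{\log(2+\rho)}}{\rho}.
\]
This is at most $\kappa/2$ for $\rho\ge b_+$, if $b_+$ is large enough.

Suppose now that $z>1/4$. If $r=N$ then $D=0$. Otherwise, Hoeffding's inequality and $\gamma\le1$ give $W\le e^{-2d_v^2/(N-r)}$ for every $v$. So (\ref{union}) is at most $(N+1)^ne^{-2t^2/(N-r)}$, and $\av D\le C\sqrt{N\eta_0\log N}$. By (\ref{gap}) and $\eta_0\ge\delta_N$, we get $|q_*-q_0|\le C/\sqrt{\log N}\le\kappa/2$.

In both cases the claim follows, because every leader pays at least $\kappa$ more than a copier.
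\end{pf}

The opposite force appears when informed agents are too rare to be found. Let $B_i$ be the set of agents that can be reached from $i$ by following observations, including $i$ herself. The final forecast $f_i$ depends only on the strategies, groups, signals and clocks of the agents in $B_i$.

\begin{lemma}\label{below}
Let $z\le b/\sqrt N$. For any class of strategies with total share $x$, the expected number of agents of that class in $B_i$ is at most $C_b\,x\sqrt N$, where $C_b$ may depend on $b$. Moreover
\begin{equation}\label{scarce}
U_I-\bar U\ge\lambda-C_b\,w\sqrt N .
\end{equation}
\end{lemma}

\begin{pf}
An agent observes a given other agent with probability at most $\bar K/N$, and different agents choose independently. The expected number of self-avoiding paths of length $t$ from $i$ to an agent of the class is thus at most
\[
x\,\bar K^t\prod_{k=1}^t\Big(1-\frac kN\Big)\le x\,e^{t(\bar K-1)-t^2/(2N)} .
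\]
Since $\bar K-1\le Cb/\sqrt N$, summing over $t\ge0$ proves the first claim.

Condition on strategies and groups, which are independent of $E$. If $B_i$ contains no informed agent, then $f_i$ is independent of $E$ and its expected score is at most $p_0$. So the mean score is at most $p_0+C_bw\sqrt N$. The mean cost is at least $c_0$, while $U_I=p-c_I$. This gives (\ref{scarce}).
\end{pf}

We now let the agents choose. A distribution $\eta$ is a symmetric Nash equilibrium if every strategy with $\eta_s>0$ maximizes $U_s(\eta)$. Payoffs are those of the finite population, so agents take their own influence on the others fully into account.

\begin{theorem}\label{nash}
Assume (\ref{assume}). There are constants $b_\pm>0$ such that, for all large $N$, symmetric Nash equilibria with $\eta_0\ge\delta_N$ exist, and each of them satisfies
\begin{equation}\label{window}
\frac{b_-}{\sqrt N}\le w\le z\le\frac{b_+}{\sqrt N}.
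\end{equation}
In particular $\bar K=1+O(N^{-1/2})$.
\end{theorem}

\begin{pf}
At an equilibrium with $z>0$ we have $U_*\ge U_0$, so Lemma~\ref{above} gives the upper bound. We also have $\bar U\ge U_I$, so (\ref{scarce}) gives the lower bound with $b_-=\lambda/(2C_{b_+})$.

For existence, restrict mixed strategies to the convex set $\eta_0\ge\delta_N$. Payoffs are polynomials in $\eta$, so Kakutani's theorem provides a symmetric equilibrium of the restricted game. In it, every $s\ne0$ with $\eta_s>0$ has maximal payoff. Lemma~\ref{above} then forces $z<b_+/\sqrt N$. The restriction is therefore not binding, and copying has maximal payoff too.
\end{pf}

The power $N^{-1/2}$ also occurs in Ref.~\cite{cm}, but for a different reason. There it measures the fluctuations of the initial guesses in a supercritical network. Here $\sqrt N$ is the length at which a chain of copiers runs into itself. Leaders are thinned out until a finite fraction of the chains close before they meet one.

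Agents need not compute any of this. Consider the replicator dynamics
\begin{equation}\label{repl}
\dot\eta_s=\eta_s\,(U_s-\bar U),
\end{equation}
which also describes a continuous time limit of reinforcement learning \cite{borgers}.

\begin{theorem}\label{dynamics}
For large $N$, every solution of (\ref{repl}) with $\eta_0(0)\ge\delta_N$ satisfies $z(t)\le b_+/\sqrt N$ for all $t\ge(3/\kappa)\log N$. If $I$ is the only informed strategy and $\eta_I(0)>0$, then all of (\ref{window}) holds from some time on.
\end{theorem}

\begin{pf}
As long as $z\ge b_+/\sqrt N$ and $\eta_0\ge\delta_N$, Lemma~\ref{above} gives
\[
\frac d{dt}\log\frac z{\eta_0}=U_*-U_0\le-\frac\kappa2 .
\]
So $\eta_0$ cannot cross $\delta_N$ downwards, and $z$ cannot cross $b_+/\sqrt N$ upwards. In this region $\log(z/\eta_0)$ lies between $-\frac12\log N$ and $\log N$, which gives the time bound.

After that time, if $w=\eta_I$, Eq.~(\ref{scarce}) gives $d\log\eta_I/dt\ge\lambda/2$ whenever $\eta_I\le b_-/\sqrt N$. Hence $\eta_I$ reaches this level and never falls below it again.
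\end{pf}

Theorem~\ref{nash} does not exclude equilibria with fewer than $\log^2N$ expected copiers. By Theorem~\ref{dynamics}, any such equilibrium is left for good once the share of copiers is raised to the vanishing level $\delta_N$.

What does the population look like in the window (\ref{window})? Every chain of copiers ends at a leader or in a loop. A {\em herd} is a leader or a loop, together with all copiers whose chains end there. Its members share the same final forecast. Once Theorem~\ref{nash} has fixed the scale of $z$, herd sizes follow from the classical enumeration of random maps and forests \cite{katz,derrida,aldous}.

\begin{theorem}\label{herds}
Let $\rho=z\sqrt N\in[b_-,b_+]$, and let $h,N\to\infty$ with $x=h/N$ bounded away from $1$. The expected numbers of herds of size $h$ with a leader and with a loop are asymptotic, respectively, to
\begin{equation}\label{power}
\frac{\rho\sqrt N}{\sqrt{2\pi}}\,\frac{\Phi(x)}{h^{3/2}}\qquad\mbox{and}\qquad\frac{\Phi(x)}{2h},
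\end{equation}
where
\[
\Phi(x)=\frac1{\sqrt{1-x}}\exp\Big[-\frac{\rho^2x}{2(1-x)}\Big].
\]
For each $\epsilon>0$, with probability bounded away from zero, at least $(1-\epsilon)N$ agents belong to the herd of one loop, whose forecast is independent of $E$.
\end{theorem}

\begin{pf}
Let $P_h=\binom Nh(\eta_0x)^h(1-\eta_0x)^{N-h}$. A given set of $h$ agents is a herd with a leader if it carries one of the $h^{h-1}$ rooted trees and no copier outside it points into it. This has probability $h^{h-1}z(\eta_0/N)^{h-1}(1-\eta_0x)^{N-h}$. The first expected number is thus $zP_h/(\eta_0x)$.

Likewise, the second is $P_h$ times the probability that a uniform map on $h$ points is connected. That probability is asymptotic to $\sqrt{\pi/(2h)}$ \cite{katz}. The local limit theorem for the binomial law gives $P_h\sim\Phi(x)/\sqrt{2\pi h}$, and hence (\ref{power}).

For the last claim take $\epsilon<1/2$ and sum the second formula over $1-\epsilon\le x\le1-\epsilon/2$. There is at most one such herd, so the sum is a probability.
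\end{pf}

With herds as large as the population, the law of large numbers fails. Let $M=(M_v)$ be the fractions of agents with each final forecast. Densities on the simplex are taken with respect to $dm_1\cdots dm_{n-1}$. Every sequence of the equilibria in Theorem~\ref{nash} has a subsequence to which the next result applies.

\begin{theorem}\label{law}
Suppose that $\sqrt N\eta_s\to\rho_s<\infty$ for all $s\ne0$, with $\rho=\sum_{s\neq0}\rho_s>0$. Condition on $E$, and let $F$ be the limit of the leaders' response. Then every subsequential limit law of $M$ has a density, which is at most
\begin{equation}\label{psi}
\begin{split}
\Psi(m)={}&(2\pi)^{-\frac{n-1}2}\prod_v m_v^{-1+\frac1{2n}}\,g\Big(\frac{\rho F_v(m)}{\sqrt{m_v}}\Big)\\
&\times\exp\Big[-\frac{\rho^2}2\sum_v\frac{(F_v(m)-m_v)^2}{m_v}\Big].
\end{split}
\end{equation}
If $K_s=0$ whenever $\rho_s>0$, then $M$ converges in law and its limiting density is exactly $\Psi$.
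\end{theorem}

\begin{pf}
Let $Z(j)$ be the expected number of admissible fixed points with histogram $j$, so that $P\{M=j/N\}\le Z(j)$. By Lemma~\ref{count}, $Z(j)$ is the average of $W(j,a)$ over a binomial $r$ and a multinomial $a$.

Let $j/N$ tend to an interior point $m$. Under that average, $a/\sqrt N\to\rho F(m)$ and $d/\sqrt N\to\rho(F(m)-m)$ in probability. For such $a$, Stirling's formula gives
\[
\Mu(N-r,j/N;j-a)\sim(2\pi N)^{-\frac{n-1}2}\prod_v\frac{e^{-d_v^2/(2j_v)}}{\sqrt{m_v}} .
\]
Together with Lemma~\ref{bound}(i), this shows that $N^{n-1}W\to\Psi(m)$ in probability. The event $r>N/2$ is exponentially unlikely and $W\le1$. Outside it, (\ref{Wbound}) gives uniform integrability, because all moments of $r/\sqrt N$ are bounded. So $N^{n-1}Z(j)\to\Psi(m)$. As the sequence $j$ was arbitrary, the convergence is locally uniform in the interior.

The same estimates give $Z(j)\le C\omega(j)+e^{-N/8}$ for all $j$, with $C$ now depending on $\rho$. Summing as in Lemma~\ref{bound}, we find for $\epsilon<1/n$
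\[
P\{\min_vM_v\le\epsilon\}\le C\epsilon^{\alpha/2}+o(1).
\]
No mass escapes to the boundary, and the first claim follows.

If no leader observes anybody, there is exactly one admissible fixed point, and $P\{M=j/N\}=Z(j)$. If the leaders who observe have share $o(N^{-1/2})$, replace them by copiers. By Lemma~\ref{below} this changes a given final forecast with probability $o(1)$, so it does not affect the limit law.
\end{pf}

The exponent in (\ref{psi}) vanishes on the solutions of $F(m)=m$. When leaders either read a binary signal or follow a majority, this is the self-consistency equation of Ref.~\cite{cm}, whose stable solutions are the coexisting phases. Equation (\ref{psi}) suppresses other values of $m$ only in the limit $\rho\to\infty$, and Theorem~\ref{nash} shows that selfish agents keep $\rho$ finite.

The original binary game can be taken further. Let $E=\pm1$ with equal probability, and let a correct forecast score one and a wrong one zero. The menu consists of copying, of strategy $I$, and of the majority rules for finitely many odd $K\ge3$, with costs $c_K$ and uninformative initial guesses. Assumption (\ref{assume}) reads $c_K>c_0$ and $0<c_I-c_0<p-1/2$. Define $\nu>0$ by
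\begin{equation}\label{nu}
\int_0^\infty\!dx\;x\,e^{-\nu x-x^2/2}=\frac{c_I-c_0}{p-1/2}.
\end{equation}
The solution is unique, since the integral decreases from $1$ to $0$. We now write $M$ and $m$ for the fraction of correct forecasts, and $\Psi_\nu$ for (\ref{psi}) with $n=2$, $\rho=\nu$ and $F=(p,1-p)$. Let $\Sigma_K(m)$ be the probability that the majority of $K$ independent forecasts of accuracy $m$ is correct, and put
\[
\Delta_K=\int_0^1\!dm\,[\Sigma_K(m)-m]\,\Psi_\nu(m).
\]

\begin{theorem}\label{binary}
(i) If $\Delta_K<c_K-c_0$ for all $K$ in the menu, then for large $N$ there is an equilibrium that uses only copying and $I$. Along these equilibria $\sqrt N\eta_I\to\nu$, and $M$ has limiting density $\Psi_\nu$.

(ii) If $\Delta_K>c_K-c_0$ for some $K$, then in every symmetric equilibrium with $\eta_0\ge\delta_N$ the expected number of agents who follow a majority is of order $\sqrt N$.
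\end{theorem}

\begin{pf}
Consider populations with $\sqrt N\eta_I\to\rho\in(0,\infty)$, in which majority rules have share $o(N^{-1/2})$. The chain of a copier ends in a loop with probability
\[
\sum_{t=1}^N\eta_0^{t-1}\,\frac tN\prod_{k=1}^{t-1}\Big(1-\frac kN\Big)\to\int_0^\infty\!dx\;x\,e^{-\rho x-x^2/2},
\]
and she is then right with probability $1/2$. Otherwise, up to probability $o(1)$, her chain ends at an $I$ agent and she is right with probability $p$. Hence $U_0=U_I$ forces $\rho=\nu$, and by Theorem~\ref{law} the limiting density of $M$ is then $\Psi_\nu$.

Next let agent $1$ follow the majority of $K\ge1$ peers. Let $f'$ and $M'$ refer to the final state in which she plays $I$ instead, with everything else unchanged. Then $f_j=f_j'$ outside the set $J=\{j:1\in B_j\}$. This set does not depend on her strategy or group. By exchangeability and Lemma~\ref{below}, its mean size is $O(\sqrt N)$. Her group is independent of $f'$ and $J$, so her expected score is $\av{\Sigma_K(M')}+o(1)$. Moreover $|M-M'|\le|J|/N$, whatever she plays. When $\rho=\nu$, it follows that
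\begin{equation}\label{dev}
U_K-U_0\to\Delta_K-(c_K-c_0).
\end{equation}

For (i), apply Theorem~\ref{nash} to the menu $\{0,I\}$. Both strategies are used, so every limit point of $\sqrt N\eta_I$ equals $\nu$. By (\ref{dev}), no majority rule is a profitable deviation.

For (ii), the upper bound is in (\ref{window}). Suppose that majority rules had share $o(N^{-1/2})$ along a subsequence. By (\ref{window}), both copying and $I$ are used, so $\sqrt N\eta_I\to\nu$. Then (\ref{dev}) exhibits a profitable deviation, which is a contradiction.
\end{pf}

Both cases occur. Case (i) holds when large samples are expensive. As $c_I-c_0\to0$, instead, $\nu\to\infty$ and the exponential in (\ref{psi}) concentrates $\Psi_\nu$ at $m=p$. Then $\Delta_K\to\Sigma_K(p)-p>0$, so case (ii) holds when all costs are small. The critical network then contains branching points as well as sources.

The results also apply to numerical forecasts on a finite grid. Guedj and Bouchaud \cite{guedj} measured herding among analysts by $\phi=\Sigma/\sigma$. Here $\Sigma^2=\av{(\bar f-E)^2}$ is the squared error of the mean forecast $\bar f$, and $\sigma^2$ is the expected variance of the forecasts across agents. If a population becomes unanimous while remaining fallible, $\phi$ diverges with $N$. In the equilibria of Theorem~\ref{nash}, instead, $\phi$ stays between two positive constants. Indeed, by Theorem~\ref{law} every limit law of $M$ given $E$ has a density. So the limiting $\bar f$ is not determined by $E$, and the limiting histogram is not concentrated on one value. Both $\Sigma$ and $\sigma$ are therefore bounded away from zero, and both are bounded above. The persistent disagreement sought in Ref.~\cite{courson} thus needs no taste for originality.

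To conclude, giving the agents of the forecasting game control over their costly samples makes the observation network critical, for every finite menu of monotone rules that satisfies (\ref{assume}). This supplies, within this game, a mechanism of the kind asked for in Ref.~\cite{cont}. The network selected is a nearly pure random map, so its exponent $3/2$ differs from the value $5/2$ of the undirected clusters considered there. Our proofs use exact copying and uniform sampling, and they cover symmetric equilibria with at least $\log^2N$ expected copiers. When a finite fraction of the leaders observe peers, several admissible fixed points may coexist, and (\ref{psi}) is only an upper bound on the density. Which of them the dynamics selects remains open.

\end{document}
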